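# Sharp breakdown limits for convex robust estimation in sparse large dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized robust Bregman divergence (robust-BD) estimation in high dimensions combines a convex loss with a weight function for leverage points. Its breakdown point and its best weight function were left open by Zhang, Zhu and Shen (2023). We determine how many added outliers any convex M-estimate can tolerate, when its loss is fixed in advance and its error must stay bounded uniformly over all $s$-sparse parameters. For $p$ independent standard normal covariates, with $s\to\infty$ and $p/s\to\infty$, in a linear model with $n\gg s\log p$, the best tolerable fraction is asymptotically
$$\{2\pi s\,\log\min(s,\;p^2/s^2)\}^{-1/2}.$$
If the loss sees the parameter only through the linear predictor and a convex penalty, as robust-BD does, the best fraction is $\{4\pi s\log(p/s)\}^{-1/2}$, and an explicit weight function attains it. For $p>s^{3/2}$, a convex loss that treats the covariates cell by cell attains the first limit, which is then free of $p$. The impossibility bounds need no condition on the response distribution or on the growth of $n$. We also treat bounded covariates and data-driven penalties.

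**Keywords** Breakdown point · Convex loss · Leverage points · Penalization · Weight function

## 1 Introduction

When the number $p$ of covariates is large, leverage points cannot be found by inspection, and the fitting criterion has to provide the protection. Convex criteria are attractive here because their global minimizers can be computed and analyzed. It is therefore useful to know how much protection convexity permits.

Zhang et al. (2023) proposed the penalized robust-BD estimate. It bounds the Pearson residuals, multiplies each loss by a weight $w(\boldsymbol x)$, and adds a weighted $L_1$ penalty. Their oracle theory for $p\gg n$ assumes that the loss is convex (their condition (19)). Their open questions (a) and (d) ask for the breakdown point and for an optimal $w$. Weights of this Mallows type were also studied in high dimensions by Loh (2017).

Two earlier results are closest to ours. Without sparsity, the breakdown point of generalized M-estimates vanishes as $p$ grows (Maronna et al., 1979). The min-max bias member of that class is a weighted $L_1$ estimate, with breakdown point of order $p^{-1/2}$ at Gaussian designs (Martin et al., 1989). With sparsity, Chen et al. (2013) showed that one outlier defeats support recovery by a convex function of the residuals under a convex constraint. Their theorem does not allow the loss to depend on the covariates in any other way, so it does not cover weights.

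This paper allows an arbitrary loss $\rho(\boldsymbol x,y;\boldsymbol\theta)$ that is convex in the parameter. We assume no smoothness, no equivariance and no residual structure. The covariates are i.i.d., either standard normal or symmetric and bounded, and the sparsity $s$ satisfies $s\to\infty$ and $p/s\to\infty$. Breakdown means that the error is not bounded uniformly over the $s$-sparse parameters. For Gaussian covariates the results are as follows.

- In Sect. 2, we construct two convex losses. One uses a casewise weight. The other takes the worst residual over an uncertainty set placed on the large cells of $\boldsymbol x$.
- In Sect. 3, we bound the breakdown point of every convex M-estimate with a fixed loss, and of the subclass that contains robust-BD. In the linear model with $n\gg s\log p$, the two constructions attain the bounds, including their constants. Casewise weighting is optimal for $p\le s^{3/2}$. For larger $p$ the optimum is $(2\pi s\log s)^{-1/2}$, and the best casewise weighting falls short by the factor $\{2\log(p/s)/\log s\}^{1/2}$.
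- In Sect. 4, we consider the weighted Huber criterion with data-driven penalties. With a fixed $w$, these improve the casewise limit by at most a factor of two. With the weight suggested by Zhang et al. (2023) and $\log p=o(n)$, only $O(n/\sqrt p)$ outliers are tolerated.

Other work on robust regression concerns different settings. Convex losses do well when only the responses are corrupted (Karmalkar & Price, 2018; Dalalyan & Thompson, 2019). Barriers for convex functions of the residual in other models appear in Chen et al. (2020) and Compton and Schramm (2026). With corrupted covariates and $n\gtrsim s\log p$, hard thresholding with trimmed gradients tolerates a fraction of order $1/\{\sqrt s\log(np)\}$ (Liu et al., 2019). Depth and filtering methods tolerate a constant fraction, at a higher cost in computation or sample size (Gao, 2020; Liu et al., 2018; see also Pensia et al., 2020; Liu & Novikov, 2024). These procedures do not minimize a sum of fixed convex losses, and our bounds show that this is necessary for a constant fraction.

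Section 5 discusses the scope of the results. The Appendix contains the conditions and all proofs.

## 2 Convex M-estimation and its breakdown point

Write $\boldsymbol\theta=(\alpha,\boldsymbol\beta)\in\mathbb R^{1+p}$, $\widetilde{\boldsymbol x}=(1,\boldsymbol x^T)^T$ and $\Theta_s=\{\boldsymbol\theta:\|\boldsymbol\beta\|_0\le s\}$. The clean observations $Z_i=(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. with
$$Y\mid \boldsymbol X=\boldsymbol x\ \sim\ K(\boldsymbol x,\widetilde{\boldsymbol x}^T\boldsymbol\theta_0;\cdot),\qquad \boldsymbol\theta_0\in\Theta_s, \tag{1}$$
where $K$ is any Markov kernel. Generalized linear models are included. The coordinates of $\boldsymbol X$ are i.i.d., symmetric and of unit variance. They are either standard normal (the *Gaussian case*) or have $b=\operatorname{ess\,sup}|X_1|<\infty$ (the *bounded case*).

### 2.1 Two classes of estimates

A *convex M-estimate* minimizes $\sum_i\rho(Z_i;\boldsymbol\theta)$, where the sum runs over all observations, clean or not. The loss $\rho$ is any finite Borel function that is convex in $\boldsymbol\theta$, and any penalty is counted as part of it. It may depend on $n,p,s,K$, the design law and the anticipated number of outliers, but not on the sample.

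A loss is of *linear-predictor type* if
$$\rho(\boldsymbol x,y;\boldsymbol\theta)=L(\boldsymbol x,y;\widetilde{\boldsymbol x}^T\boldsymbol\theta)+\mathrm{pen}(\boldsymbol\beta), \tag{2}$$
with $L(\boldsymbol x,y;\cdot)$ and $\mathrm{pen}$ convex. Under condition (19) of Zhang et al. (2023), their criterion with nonrandom weights has this form, with $L(\boldsymbol x,y;u)=\rho_q(y,F^{-1}(u))w(\boldsymbol x)$.

### 2.2 Uniform breakdown

**Definition 1** An estimate *tolerates $k$ outliers* if there is $B<\infty$ with the following property. For each $\boldsymbol\theta_0\in\Theta_s$, on an event of probability at least $0.95$, whenever at most $k$ arbitrary points are added to the sample, the criterion has a minimizer and all its minimizers satisfy $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2\le B$. Let $k^*$ be the supremum of such $k$, and put $k^*=0$ if there is none.

This is the addition version of the notion of Donoho and Huber (1983), made uniform in $\boldsymbol\theta_0$. Some uniformity is needed for penalized estimates, since otherwise the constant estimate would never break down. The bound $B$ may depend arbitrarily on $n,p,s,k$.

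All limits below have the form
$$\epsilon(\tau)=\frac1{\tau\sqrt{2\pi s}}.$$
In the Gaussian case, set
$$\tau_{\rm lin}=\sqrt{2\log(p/s)},\qquad \tau_{\rm cvx}=\min\{\tau_{\rm lin},\sqrt{\log s}\}.$$
In the bounded case, set $\tau_{\rm lin}=\tau_{\rm cvx}=b$.

### 2.3 Construction of two losses

Let $\varrho$ be the Huber loss with constant $c\ge0$, scaled to have maximal slope one. Thus $\varrho(u)=u^2/(2c)$ for $|u|<c$ and $\varrho(u)=|u|-c/2$ otherwise. Put $\lambda=(2\pi s)^{-1/2}$. Given $\tau$, let $\bar{\boldsymbol x}$ be $\boldsymbol x$ with each coordinate clipped to $[-\tau,\tau]$, and let $\boldsymbol d(\boldsymbol x)=\boldsymbol x-\bar{\boldsymbol x}$.

(a) ***Casewise loss.*** Take $\tau=\tau_{\rm lin}$. Take $R=\sqrt s$ in the Gaussian case and $R=1$ in the bounded case. Define
$$\rho_{\rm case}=w_*(\boldsymbol x)\,\varrho(y-\widetilde{\boldsymbol x}^T\boldsymbol\theta)+\lambda\|\boldsymbol\beta\|_1,\qquad w_*(\boldsymbol x)=\min\{1,\;R/\|\boldsymbol d(\boldsymbol x)\|_2\}. \tag{3}$$
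For $c>0$ this is the robust-BD criterion for the quadratic divergence and symmetric errors, with a new weight function.

(b) ***Cellwise loss.*** In the Gaussian case, take $\tau=\sqrt{\log s}$ and $R=\sqrt s$. Let $\mathcal U(\boldsymbol x)$ be the set of $\boldsymbol u$ such that $\|\boldsymbol u\|_2\le R$ and each $u_j$ lies between $0$ and $d_j(\boldsymbol x)$. Define
$$\rho_{\rm cell}=\max_{\boldsymbol u\in\mathcal U(\boldsymbol x)}\varrho\{y-\alpha-(\bar{\boldsymbol x}+2\boldsymbol u)^T\boldsymbol\beta\}+\lambda\|\boldsymbol\beta\|_1. \tag{4}$$
This is a maximum of convex functions, so it is convex.

Truncation of covariates is a standard device (Fan et al., 2021). Worst-case residuals over budgeted uncertainty sets come from robust optimization (Bertsimas & Sim, 2004; Xu et al., 2010). The essential feature of (4) is the factor 2. Each large cell ranges over an interval centered at its *observed* value, so a typical clean point keeps its correct residual. The budget is measured from the *clipped* value, so the slope of the loss is controlled at every point.

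## 3 Breakdown limits with a fixed loss

Condition A in the Appendix consists of the model above, together with $s\to\infty$ and $p/s\to\infty$. Condition B adds a linear model with integrable errors $\xi_i$, and $s\log p=o(n)$.

### 3.1 Impossibility bounds

**Theorem 1** (*all convex losses*) *Assume Condition* A. *Uniformly over all kernels $K$ and all convex M-estimates,*
$$k^*\le 1+\{1+o(1)\}\,n\,\epsilon(\tau_{\rm cvx}).$$

**Theorem 2** (*linear-predictor losses*) *Assume Condition* A. *Uniformly over all kernels $K$ and all losses of the form* (2),
$$k^*\le 1+\{1+o(1)\}\,n\,\epsilon(\tau_{\rm lin}).$$

Neither theorem relates $n$ to $s$ or $p$.

**Remark 1** The following informal account explains the thresholds. Let $q$ be the fraction of cells of size at least $\tau$. If $qp\gg s$, an ordinary covariate vector is already a leverage point for some $s$-sparse model. This gives $\tau_{\rm lin}$. A convex loss can neutralize a large cell $x_j$, but only by having a kink at $\beta_j=0$. Averaged over the clean data, these kinks act as an $L_1$ penalty, which must stay below about $s^{-1/2}$. So only a fraction $q\approx s^{-1/2}$ of the cells can be neutralized, and this gives $\sqrt{\log s}$.

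### 3.2 Attainment

**Theorem 3** (*the two constructions*) *Assume Conditions* A *and* B, *and fix $\delta\in(0,1)$. Use the loss* (3), *or in the Gaussian case the loss* (4), *with its own value of $\tau$. With probability tending to one, uniformly in $\boldsymbol\theta_0\in\Theta_s$, the following holds. Whenever at most $(1-\delta)n\epsilon(\tau)$ arbitrary points are added, a minimizer exists, and every minimizer satisfies*
$$\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2\le \frac C\delta\Big(\frac1n\sum_{i=1}^n|\xi_i|+c\Big),$$
*where $C$ depends only on the law of $X_1$.*

In particular, recovery is exact when there is no noise and $c=0$.

**Corollary 1** (*sharp limits*) *Under Conditions* A *and* B, *the supremum of $k^*/n$ over each class is asymptotically equivalent to the entry below.*

| Covariates | All convex losses | Linear-predictor losses |
|---|---|---|
| Gaussian, $p\le s^{3/2}$ | $\{4\pi s\log(p/s)\}^{-1/2}$ | $\{4\pi s\log(p/s)\}^{-1/2}$ |
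| Gaussian, $p\ge s^{3/2}$ | $(2\pi s\log s)^{-1/2}$ | $\{4\pi s\log(p/s)\}^{-1/2}$ |
| Bounded | $(2\pi b^2s)^{-1/2}$ | $(2\pi b^2s)^{-1/2}$ |

Thus $w_*$ is asymptotically optimal for breakdown. As long as the criterion is convex and fixed, no other choice of divergence, $\psi$-function, weight and penalty improves on (3). Leaving the form (2) can help a great deal. For Gaussian covariates with $s=n^{a_1}$ and $\log p=n^{a_2}$, where $a_1,a_2>0$ and $a_1+a_2<1$, the loss (4) gains a factor of order $(n^{a_2}/\log n)^{1/2}$.

## 4 Breakdown limits with data-driven weights

Zhang et al. (2023) select their penalty weights from the data by marginal regression (MR and PMR). To cover such choices, consider the criterion
$$\sum_i w(\boldsymbol X_i)\,\varrho(Y_i-\widetilde{\boldsymbol X}_i^T\boldsymbol\theta)+\widehat{\rm pen}(\boldsymbol\beta). \tag{5}$$
Here $\widehat{\rm pen}$ takes values in $[0,\infty]$, vanishes at $\boldsymbol 0$, and is nondecreasing in each $|\beta_j|$. It may depend in any way on the contaminated sample, and even on $\boldsymbol\theta_0$. This includes MR, PMR and SCAD, with any tuning rule.

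**Theorem 4** (*data-driven penalties*) *Assume Condition* A. *For every nonrandom bounded $w\ge0$, the estimate* (5) *satisfies $k^*\le\{2+o(1)\}n\epsilon(\tau_{\rm lin})$, uniformly in $w$ and $\widehat{\rm pen}$. Under Condition* B *as well, this bound is attained asymptotically by $w_*$ with the oracle penalty, which puts weight zero on the true support and infinite weight off it.*

The weight used in Sects. 6 and 7 of Zhang et al. (2023) is
$$\widehat w(\boldsymbol x)=\Big\{1+\sum_{j=1}^p(x_j-\widehat m_j)^2/\widehat s_j^{\,2}\Big\}^{-1/2},$$
where $\widehat m_j$ and $\widehat s_j$ are the median and the median absolute deviation of the $j$th observed column.

**Theorem 5** (*the suggested weight*) *In the Gaussian case, suppose $s\ge1$, $p\to\infty$ and $\log p=o(n)$. There is an absolute constant $C$ such that, for large $n$, the estimate* (5) *with $w=\widehat w$ has $k^*<Cn/\sqrt p$. In particular, it does not tolerate a single outlier when $p\ge C^2n^2$.*

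The weight $\widehat w$ shrinks a typical clean point by a factor of order $p^{-1/2}$, yet lets an outlier concentrate its whole influence on one coordinate. The weight $w_*$ leaves typical points untouched.

## 5 Discussion

For independent Gaussian or bounded covariates, Corollary 1 gives the exact limit of fixed convex losses in the sparse linear model. It also answers the breakdown and weight questions of Zhang et al. (2023) for the convex case of that model.

The results have several limitations. (a) Breakdown is uniform over the unbounded set $\Theta_s$. The theorems of Zhang et al. (2023) concern clean data and bounded parameters, and none of them is contradicted. (b) Attainment is proved only for the linear model. For other responses, Theorems 1 and 2 remain valid but need not be sharp. (c) The losses (3) and (4) use $s$ and the scale of the design, and are tuned for breakdown. Theorem 3 gives a bounded error, and we claim no oracle property for them. (d) Apart from Theorem 5, observation weights computed from the whole sample are not covered. Correlated designs are not treated.

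## Appendix: Proofs

**Notations and symbols.** For $J\subset\{1,\dots,p\}$, $\mathbb R^J$ is the set of vectors in $\mathbb R^p$ supported on $J$. A *signed permutation of $J$* permutes the coordinates in $J$, changes some of their signs, and fixes the other coordinates. When $J$ is given, $\boldsymbol e_{(i)}$ is the unit vector of its $i$th element and $\boldsymbol 1_i=\boldsymbol e_{(1)}+\dots+\boldsymbol e_{(i)}$. The one-sided derivative of $f$ at $\boldsymbol u$ in direction $\boldsymbol v$ is $f'(\boldsymbol u;\boldsymbol v)$. Limits are taken as $n\to\infty$, with $p=p_n$ and $s=s_n$.

**Condition A.**

- A1. The coordinates of $\boldsymbol X$ are i.i.d. from a fixed symmetric law of variance one, either standard normal or bounded.
- A2. Model (1) holds.
- A3. $s\to\infty$ and $p/s\to\infty$.

**Condition B.**

- B1. $Y=\widetilde{\boldsymbol X}^T\boldsymbol\theta_0+\xi$, where the law of $(\boldsymbol X,\xi)$ does not depend on $\boldsymbol\theta_0$ and $\mathrm E|\xi|<\infty$.
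- B2. $s\log p=o(n)$.

We use two published inequalities. By Feige (2006, Theorem 1), nonnegative i.i.d. variables $U_i$ with finite mean satisfy
$$\mathrm P\Big\{\sum_{i=1}^nU_i\le(n+1)\mathrm EU_1\Big\}\ge\frac1{13}. \tag{6}$$
Since $1/13+0.95>1$, this event meets the event of Definition 1.

Next, a sum of independent centered variables $\zeta_j$ with total variance one is within Wasserstein distance $C\sum_j\mathrm E|\zeta_j|^3$ of the standard normal law (Chen et al., 2011, Chap. 3). For independent random signs $\varsigma_j$, the bound $\|\boldsymbol x\|_3^3\le\|\boldsymbol x\|_4\|\boldsymbol x\|_2^2$ then gives
$$\mathrm E\Big|\sum_j\varsigma_jx_j\Big|\le\sqrt{2/\pi}\,\|\boldsymbol x\|_2+C\|\boldsymbol x\|_4. \tag{7}$$

### Proof of Theorem 1

We need five lemmas. Subtracting a function of $z$, we assume $\rho(z;\boldsymbol 0)=0$. In Lemmas 1 and 2, $n,p,s$ are fixed.

**Lemma 1** (*passage to expectations*) *Suppose a convex M-estimate tolerates $k\ge2$ outliers, and let $0<\eta\le(k-1)/(n+1)$. There are finite $\Lambda$ and $C_0$ such that:*

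*(i) every $\rho(z;\cdot)$ is $\Lambda$-Lipschitz;*

*(ii) for all $\boldsymbol\theta_0\in\Theta_s$, all $\boldsymbol\theta$ and all $z$,*
$$\mathrm E_{\boldsymbol\theta_0}\{\rho(Z;\boldsymbol\theta)-\rho(Z;\boldsymbol\theta_0)\}+\eta\{\rho(z;\boldsymbol\theta)-\rho(z;\boldsymbol\theta_0)\}\ge-C_0; \tag{8}$$

*(iii) for some $z^*$, the limit $c^*=\lim_{u\to\infty}\rho(z^*;u,\boldsymbol 0)/u$ is positive.*

*Proof* (i) Let $\boldsymbol\theta_0$ run over the $2(p+1)$ points on the coordinate axes at distance $u$ from the origin. For each one, fix a clean sample in the event of Definition 1, add $k$ copies of $z$, and take a minimizer $\widehat{\boldsymbol\theta}$. Comparison with $\boldsymbol\theta=\boldsymbol 0$ gives
$$k\rho(z;\widehat{\boldsymbol\theta})\le-\sum_{i=1}^n\rho(Z_i;\widehat{\boldsymbol\theta}),\qquad\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2\le B. \tag{9}$$
Comparing support functions shows that the convex hull of these minimizers contains the centered ball of radius $u/\sqrt{p+1}-B$.

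First choose $u$ so that this radius is one. The right side of (9) is bounded independently of $z$. Hence $\rho(z;\cdot)\le A$ on the unit ball, for some $A$ and all $z$. By convexity, $\rho(z;\boldsymbol\theta)\ge-A\|\boldsymbol\theta\|_2$ everywhere.

For general $u$, (9) now gives $\rho(z;\cdot)\le nA(u+B)/k$ on the ball of radius $u/\sqrt{p+1}-B$. Using convexity along rays and letting $u\to\infty$, we obtain $\rho(z;\boldsymbol\theta)\le\Lambda\|\boldsymbol\theta\|_2$ with $\Lambda=nA\sqrt{p+1}/k$. A convex function with this bound is $\Lambda$-Lipschitz.

(ii) Put $\Delta(z)=\rho(z;\boldsymbol\theta)-\rho(z;\boldsymbol\theta_0)$ and $I=\inf_z\Delta(z)$, which is finite by (i). On the event of Definition 1, the criterion at $\boldsymbol\theta_0$ exceeds its minimum by at most $(n+k)\Lambda B$. Hence
$$\sum_{i=1}^n\Delta(Z_i)+kI\ge-(n+k)\Lambda B.$$
By (6) with $U_i=\Delta(Z_i)-I$, some sample in this event has $\sum_i\Delta(Z_i)\le(n+1)\mathrm E\Delta-I$. Therefore
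$$\mathrm E\Delta+\frac{k-1}{n+1}\,I\ge-\frac{(n+k)\Lambda B}{n+1}\equiv-C_0.$$
This implies (8) if $I\le0$. If $I>0$, (8) is trivial.

(iii) A convex criterion with a nonempty bounded set of minimizers has positive asymptotic slope in the direction of increasing intercept. So does one of its summands. □

Fix $\eta>0$. Consider measurable functions $\phi(\boldsymbol x;r,\boldsymbol\gamma)$, where $r\in\mathbb R$ plays the role of a residual and $\boldsymbol\gamma\in\mathbb R^J$ that of a slope vector. Call $\phi$ *$(J,m)$-admissible* if (P1)–(P3) below hold. They are required for all $a,r\in\mathbb R$, all $\boldsymbol h\in\mathbb R^J$, and all $\boldsymbol x$ in a set $\mathcal X$ of probability one that is invariant under signed permutations.

**(P1)** $\phi(\boldsymbol x;\cdot,\cdot)$ is a seminorm, bounded by a constant times $(1+\|\boldsymbol x\|_2)\|(r,\boldsymbol\gamma)\|_2$, and $\phi(\boldsymbol x;1,\boldsymbol 0)\le1$. Also $\phi(\Pi\boldsymbol x;r,\Pi\boldsymbol\gamma)=\phi(\boldsymbol x;r,\boldsymbol\gamma)$ for signed permutations $\Pi$ of $J$.

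**(P2)** If $\|\boldsymbol\gamma\|_0\le m$, then $\mathcal I(\phi)\ge0$, where
$$\begin{aligned}\mathcal I(\phi)={}&\mathrm E\{\phi(\boldsymbol X;a+\boldsymbol X^T\boldsymbol h,\boldsymbol\gamma+\boldsymbol h)-\phi(\boldsymbol X;0,\boldsymbol\gamma)\}\\&+\eta\{\phi(\boldsymbol x;r+a+\boldsymbol x^T\boldsymbol h,\boldsymbol\gamma+\boldsymbol h)-\phi(\boldsymbol x;r,\boldsymbol\gamma)\}.\end{aligned}$$

**(P3)** If $\|\boldsymbol\gamma\|_0\le m$, then $\mathrm E\{\phi(\boldsymbol X;a,\boldsymbol\gamma)-\phi(\boldsymbol X;0,\boldsymbol\gamma)\}\ge\eta|a|$.

To such a function we attach
$$w(\boldsymbol x)=\phi(\boldsymbol x;1,\boldsymbol 0),\quad W=\mathrm Ew(\boldsymbol X),\quad N(\boldsymbol\gamma)=\mathrm E\phi(\boldsymbol X;0,\boldsymbol\gamma),\quad\kappa=N(\boldsymbol e_{(1)}).$$
By (P1) and (P3), $\eta\le W\le1$.

We record a consequence of (P1) and (P2) alone. The map $r\mapsto\phi(\boldsymbol x;r,\boldsymbol\gamma)$ is convex, with slopes tending to $\pm w(\boldsymbol x)$ as $r\to\pm\infty$. In the second bracket of $\mathcal I(\phi)$, split off $\phi(\boldsymbol x;0,\boldsymbol h)$ by the triangle inequality. Then let $|r|\to\infty$ with the sign opposite to that of $a+\boldsymbol x^T\boldsymbol h$. This gives
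$$\mathrm E\{\phi(\boldsymbol X;a+\boldsymbol X^T\boldsymbol h,\boldsymbol\gamma+\boldsymbol h)-\phi(\boldsymbol X;0,\boldsymbol\gamma)\}\ge\eta\{w(\boldsymbol x)|a+\boldsymbol x^T\boldsymbol h|-\phi(\boldsymbol x;0,\boldsymbol h)\}. \tag{10}$$
Taking $a=0$ and using the triangle inequality on the left, we get, for $\|\boldsymbol\gamma\|_0\le m$,
$$N(\boldsymbol\gamma+\boldsymbol h)-N(\boldsymbol\gamma)+\mathrm E\{w(\boldsymbol X)|\boldsymbol X^T\boldsymbol h|\}\ge\eta\{w(\boldsymbol x)|\boldsymbol x^T\boldsymbol h|-\phi(\boldsymbol x;0,\boldsymbol h)\}. \tag{11}$$

**Lemma 2** (*reduction to seminorms*) *Under the assumptions of Lemma 1, a $(\{1,\dots,p\},s)$-admissible function exists. If the loss has the form* (2), *it can be chosen so that $\phi(\boldsymbol x;r,\boldsymbol\gamma)=w(\boldsymbol x)|r|+N(\boldsymbol\gamma)$ on $\mathcal X$.*

*Proof* Inequality (8) is linear in the loss. We can therefore average over the symmetries of the problem, as in the Hunt–Stein argument (Lehmann & Romano, 2005, Chap. 8).

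*Step 1: translations.* Put $\bar\rho(\boldsymbol x,y;\boldsymbol\theta)=\int\rho(\boldsymbol x,y';\boldsymbol\theta)K(\boldsymbol x,y;\mathrm dy')$. This function is convex and $\Lambda$-Lipschitz in $\boldsymbol\theta$, and $\mathrm E_{\boldsymbol\theta_0}\rho(Z;\boldsymbol\theta)=\mathrm E\bar\rho(\boldsymbol X,\widetilde{\boldsymbol X}^T\boldsymbol\theta_0;\boldsymbol\theta)$. By integration, (8) holds with $\bar\rho(\boldsymbol x,y;\cdot)$ in place of $\rho(z;\cdot)$. For integers $T\ge1$, define
$$\phi_T(\boldsymbol x;r,\boldsymbol\gamma)=\frac1T\int_0^T\{\bar\rho(\boldsymbol x,y;\,y+r-\boldsymbol x^T\boldsymbol\gamma,\boldsymbol\gamma)-\bar\rho(\boldsymbol x,y;\,y,\boldsymbol 0)\}\,\mathrm dy.$$
It is convex in $(r,\boldsymbol\gamma)$ and vanishes at the origin. It is $\Lambda$-Lipschitz in $r$ and $\Lambda(1+\|\boldsymbol x\|_2)$-Lipschitz in $\boldsymbol\gamma$.

Apply (8) with $\boldsymbol\theta_0=(u,\boldsymbol\gamma)$, $\boldsymbol\theta=(u+a,\boldsymbol\gamma+\boldsymbol h)$ and the outlier loss $\bar\rho(\boldsymbol x,u+\boldsymbol x^T\boldsymbol\gamma-r;\cdot)$. Average over $u\in[0,T]$. Substitute $y=u+\boldsymbol X^T\boldsymbol\gamma$ in the first term and $y=u+\boldsymbol x^T\boldsymbol\gamma-r$ in the second. The result is $\mathcal I(\phi_T)$, except that the intervals of integration are shifted. The integrands are bounded by $\Lambda\|(a,\boldsymbol h)\|_2$, so for $\|\boldsymbol\gamma\|_0\le s$,
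$$\mathcal I(\phi_T)\ge-C_0-\frac{2\Lambda\|(a,\boldsymbol h)\|_2}{T}\big(\mathrm E|\boldsymbol X^T\boldsymbol\gamma|+\eta|\boldsymbol x^T\boldsymbol\gamma-r|\big).$$

Next apply (8) with $\boldsymbol\theta_0=(u,\boldsymbol 0)$, $\boldsymbol\theta=(u-a,\boldsymbol 0)$ and $z=z^*$, where $a>0$. Since $\rho(z^*;u,\boldsymbol 0)-\rho(z^*;u-a,\boldsymbol 0)\to c^*a$ as $u\to\infty$, averaging gives
$$\liminf_{T\to\infty}\mathrm E\phi_T(\boldsymbol X;-a,\boldsymbol 0)\ge\eta c^*a-C_0.$$

*Step 2: a limit.* The sequence $\phi_T$ is bounded in $L^2$ of the product of the law of $\boldsymbol X$ and a Gaussian law on $(r,\boldsymbol\gamma)$. By weak compactness and Mazur's lemma, some convex combinations of its tails converge in norm, and along a subsequence almost everywhere. By the Lipschitz bounds, they converge at every $(r,\boldsymbol\gamma)$, for all $\boldsymbol x$ in a set $\mathcal X$ of probability one. Shrink $\mathcal X$ to make it invariant. By dominated convergence, the convex limit $\phi_\infty$ satisfies
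$$\mathcal I(\phi_\infty)\ge-C_0,\qquad\mathrm E\phi_\infty(\boldsymbol X;-a,\boldsymbol 0)\ge\eta c^*a-C_0\quad(a>0).$$

*Step 3: scales and signs.* Let $\phi^\circ(\boldsymbol x;r,\boldsymbol\gamma)=\lim_{u\to\infty}\phi_\infty(\boldsymbol x;ur,u\boldsymbol\gamma)/u$. This function is sublinear. Scaling $(a,r,\boldsymbol h,\boldsymbol\gamma)$ in the last display gives $\mathcal I(\phi^\circ)\ge0$ and $\mathrm E\phi^\circ(\boldsymbol X;-1,\boldsymbol 0)>0$. Taking $a=1$, $r=0$, $\boldsymbol h=\boldsymbol\gamma=\boldsymbol 0$ and integrating over $\boldsymbol x$ gives $\mathrm E\phi^\circ(\boldsymbol X;1,\boldsymbol 0)\ge0$.

Let $\phi$ be the average of $\phi^\circ(\Pi\boldsymbol x;\varsigma r,\varsigma\Pi\boldsymbol\gamma)$ over $\varsigma=\pm1$ and all signed permutations $\Pi$. Each term satisfies (P2), because $\Pi\boldsymbol X$ has the law of $\boldsymbol X$. The average is an invariant seminorm with $w\le\Lambda$ and $W>0$. Rescale it so that $\operatorname{ess\,sup}w=1$, and remove the null set $\{w>1\}$ from $\mathcal X$. Then (P1) and (P2) hold, and (10) with $\boldsymbol h=\boldsymbol 0$ gives (P3).

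Under (2), $\phi_T(\boldsymbol x;r,\boldsymbol\gamma)-\phi_T(\boldsymbol x;r,\boldsymbol 0)$ depends on $\boldsymbol\gamma$ only. Every later operation preserves this property, which proves the last assertion. □

**Lemma 3** (*symmetric weights*) *Assume* A1, A3 *and $\eta p\to\infty$. Let $|J|\ge p/2$. Let $0\le w\le1$ be invariant under signed permutations of $J$, with $W=\mathrm Ew(\boldsymbol X)\ge\eta$. Then, uniformly,*

*(i) $\mathrm E\{w(\boldsymbol X)|\boldsymbol X^T\boldsymbol h|\}\le\{1+o(1)\}W\|\boldsymbol h\|_2$ for $\boldsymbol h\in\mathbb R^J$;*

*(ii) $\mathrm E\{w(\boldsymbol X)|\boldsymbol X^T\boldsymbol 1_m|\}\le\{\sqrt{2/\pi}+o(1)\}W\sqrt m$ for $s/2\le m\le s$.*

*Proof* Let $\widetilde{\mathrm E}$ denote expectation under the law with density $w/W$ with respect to the law of $\boldsymbol X$. Under it, the coordinates in $J$ are exchangeable and sign-symmetric. For $l\in\{2,4\}$ and $j\in J$, the Cauchy–Schwarz inequality and $\mathrm Ew^2\le W$ give
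$$|\widetilde{\mathrm E}X_j^l-\mathrm EX_1^l|=\frac1W\Big|\mathrm E\Big\{w(\boldsymbol X)\frac1{|J|}\sum_{i\in J}(X_i^l-\mathrm EX_1^l)\Big\}\Big|\le\Big\{\frac{\operatorname{var}(X_1^l)}{W|J|}\Big\}^{1/2}=o(1).$$
Cross terms vanish by sign symmetry, so $\widetilde{\mathrm E}(\boldsymbol X^T\boldsymbol h)^2=\{1+o(1)\}\|\boldsymbol h\|_2^2$. This proves (i). By sign symmetry, (7) and Jensen's inequality,
$$\widetilde{\mathrm E}|\boldsymbol X^T\boldsymbol 1_m|\le\sqrt{2/\pi}\,(m\widetilde{\mathrm E}X_j^2)^{1/2}+C(m\widetilde{\mathrm E}X_j^4)^{1/4}.$$
This proves (ii). □

The next lemma shows that the average kink $\kappa$ becomes small relative to $W$ once $o(s)$ coordinates have been made active.

**Lemma 4** (*small kinks*) *Assume* A1, A3 *and $1/s\le\eta=o(1)$. Suppose a $(\{1,\dots,p\},s)$-admissible function exists. Then, for large $n$, there is a $(J,m)$-admissible function with $p-|J|=s-m=o(s)$ and*
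$$\kappa\le5W(\log s)/\sqrt s.$$

*Proof* Put $\ell=\lfloor s/\log^2s\rfloor$. We describe one round of a procedure. It starts from a $(J,m)$-admissible $\phi$ with $m\ge\ell$ and $|J|\ge p/2$.

In (11), take $\boldsymbol\gamma=-\boldsymbol h=\boldsymbol 1_\ell$, drop the term $w(\boldsymbol x)|\boldsymbol x^T\boldsymbol h|$, and integrate over $\boldsymbol x$. This gives $(1-\eta)N(\boldsymbol 1_\ell)\le\mathrm E\{w(\boldsymbol X)|\boldsymbol X^T\boldsymbol 1_\ell|\}$. By Lemma 3(i), $N(\boldsymbol 1_\ell)\le2W\sqrt\ell$. By convexity, $N(\boldsymbol 1_\ell)\ge\sum_{i=0}^{\ell-1}N'(\boldsymbol 1_i;\boldsymbol e_{(i+1)})$. Hence, for some $i<\ell$,
$$N'(\boldsymbol 1_i;\boldsymbol e_{(i+1)})\le2W/\sqrt\ell. \tag{12}$$

Let $J^+$ be $J$ without its first $i$ elements. For $\boldsymbol\gamma\in\mathbb R^{J^+}$, define
$$\chi(\boldsymbol x;r,\boldsymbol\gamma)=\lim_{u\downarrow0}\frac{\phi(\boldsymbol x;ur,\boldsymbol 1_i+u\boldsymbol\gamma)-\phi(\boldsymbol x;0,\boldsymbol 1_i)}u,$$
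$$\phi^+(\boldsymbol x;r,\boldsymbol\gamma)=\tfrac12\{\chi(\boldsymbol x;r,\boldsymbol\gamma)+\chi(\boldsymbol x;-r,-\boldsymbol\gamma)\}.$$
The function $\chi$ is sublinear, satisfies $|\chi|\le\phi$, and is invariant under signed permutations of $J^+$. So $\phi^+$ satisfies (P1).

Let $\|\boldsymbol\gamma\|_0\le m-i$ and $\boldsymbol h\in\mathbb R^{J^+}$. Apply (P2) and (P3) for $\phi$ with $(a,r,\boldsymbol h,\boldsymbol\gamma)$ replaced by $(ua,ur,u\boldsymbol h,\boldsymbol 1_i+u\boldsymbol\gamma)$. Divide by $u$ and let $u\downarrow0$. By dominated convergence, $\chi$ satisfies (P2) and (P3). Reversing all signs shows that $\phi^+$ does too.

Thus $\phi^+$ is $(J^+,m-i)$-admissible. By the sign symmetry of $N$, its constant $\kappa^+$ equals the left side of (12). If $W^+\ge W/2$, stop. In that case
$$\kappa^+\le4W^+/\sqrt\ell\le5W^+(\log s)/\sqrt s.$$
Otherwise start a new round from $\phi^+$.

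Every admissible function has $1/s\le W\le1$, so there are at most $1+\log_2s$ rounds. Together they remove at most $\ell(1+\log_2s)=o(s)$ coordinates. In particular, $m\ge\ell$ and $|J|\ge p/2$ hold throughout. □

**Lemma 5** (*the penalty is both needed and harmful*) *Let $w$ and $J$ be as in Lemma 3, and let $N$ be a seminorm on $\mathbb R^J$ that is invariant under signed permutations. Let $m\le s$, $m/s\to1$, $M/s\to\infty$ and $m+M\le|J|$. Suppose that*
$$N(\boldsymbol\gamma+\boldsymbol h)-N(\boldsymbol\gamma)+\mathrm E\{w(\boldsymbol X)|\boldsymbol X^T\boldsymbol h|\}\ge D\|\boldsymbol h\|_1\quad\text{whenever }\|\boldsymbol\gamma\|_0\le m,\ \|\boldsymbol h\|_0\le M. \tag{13}$$
*Then $D\le\{1+o(1)\}W/\sqrt{2\pi s}$.*

*Proof* For $i<m$, take $\boldsymbol\gamma=\boldsymbol 1_i$ and $\boldsymbol h=u(\boldsymbol 1_{i+M}-\boldsymbol 1_i)$, and let $u\downarrow0$. The derivative $N'(\boldsymbol 1_i;\cdot)$ is sublinear and symmetric in the inactive coordinates. With Lemma 3(i), this gives
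$$MN'(\boldsymbol 1_i;\boldsymbol e_{(i+1)})+2W\sqrt M\ge DM.$$
Summing over $i$ and using convexity, we get $N(\boldsymbol 1_m)\ge m(D-2W/\sqrt M)$.

Now take $\boldsymbol\gamma=-\boldsymbol h=\boldsymbol 1_m$. By Lemma 3(ii),
$$N(\boldsymbol 1_m)+Dm\le\{\sqrt{2/\pi}+o(1)\}W\sqrt m.$$
Combining the two bounds yields $2D\le\{\sqrt{2/\pi}+o(1)\}W/\sqrt m+2W/\sqrt M$, which is the claim. □

We now prove Theorem 1. Put $\tau=\tau_{\rm cvx}$. If the theorem fails, then for some $\delta_0>0$ and along a subsequence, some estimate tolerates $k$ outliers with
$$\frac{k-1}{n+1}\ge\eta\equiv(1+\delta_0)\epsilon(\tau).$$
Fix $\delta\in(0,1)$ with $(1-\delta)(1+\delta_0)>1$. Put $t=(1-\delta)\tau$ and $q=\mathrm P(|X_1|\ge t)$. In the bounded case, $q$ is a positive constant. In the Gaussian case, $q\ge\exp\{-(1-\delta)\tau^2/2\}$ for large $n$. Since $\tau\le\tau_{\rm lin}$, in both cases $qp/(s\tau)\to\infty$, and so
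$$qp/s\to\infty,\qquad\eta qp\to\infty. \tag{14}$$
Since $\tau\le\sqrt{\log s}$ for large $n$, we also have $\eta\ge1/s$ and $q\sqrt s/\log s\to\infty$. Lemmas 2 and 4 therefore provide a $(J,m)$-admissible $\phi$ with
$$m/s\to1,\qquad|J|/p\to1,\qquad\kappa/q=o(W).$$

We next choose the leverage point. Let $\mathcal G$ be the set of $\boldsymbol x$ that have at least $q|J|/2$ coordinates $j\in J$ with $|x_j|\ge t$. By Chebyshev's inequality and (14),
$$\mathrm P(\boldsymbol X\notin\mathcal G)\le4/(q|J|)=o(W). \tag{15}$$
For $j\in J$, let $\kappa_j(\boldsymbol x)=\phi(\boldsymbol x;0,\boldsymbol e_j)$, which has mean $\kappa$. Put
$$\bar\kappa(\boldsymbol x)=\frac4{q|J|}\sum_{j\in J}\kappa_j(\boldsymbol x),\qquad H(\boldsymbol x)=t\,w(\boldsymbol x)-\bar\kappa(\boldsymbol x).$$
Then
$$\mathrm E\{H(\boldsymbol X)\mathrm I(\boldsymbol X\in\mathcal G)\}\ge t\{W-o(W)\}-4\kappa/q=\{1-o(1)\}tW.$$
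So some $\boldsymbol x^*\in\mathcal G\cap\mathcal X$ has $H(\boldsymbol x^*)\ge\{1-o(1)\}tW$.

At most $q|J|/4$ indices have $\kappa_j(\boldsymbol x^*)>\bar\kappa(\boldsymbol x^*)$. Hence there is a set $U\subset J$ of size $M=\lfloor q|J|/4\rfloor$ on which $|x_j^*|\ge t$ and $\kappa_j(\boldsymbol x^*)\le\bar\kappa(\boldsymbol x^*)$.

Suppose $\boldsymbol h$ is supported on $U$ and has the signs of $\boldsymbol x^*$. Since $\phi(\boldsymbol x^*;0,\boldsymbol h)\le\sum_j\kappa_j(\boldsymbol x^*)|h_j|$, the right side of (11) at $\boldsymbol x^*$ is at least $\eta H(\boldsymbol x^*)\|\boldsymbol h\|_1$. Every $\boldsymbol h$ with $\|\boldsymbol h\|_0\le M$ can be brought into this position by a signed permutation of $J$. Applying that permutation to both $\boldsymbol\gamma$ and $\boldsymbol h$ leaves the left side of (11) unchanged. Thus (13) holds with
$$D=\eta H(\boldsymbol x^*)\ge\{1-o(1)\}(1+\delta_0)(1-\delta)\frac W{\sqrt{2\pi s}}.$$
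By (14), $M/s\to\infty$. This contradicts Lemma 5. □

### Proof of Theorem 2

Argue by contradiction as above, now with $\tau=\tau_{\rm lin}$. Relation (14) still holds. Lemma 2 gives $\phi=w(\boldsymbol x)|r|+N(\boldsymbol\gamma)$ with $J=\{1,\dots,p\}$ and $m=s$. Property (P2) with $a=0$ and $r=-\boldsymbol x^T\boldsymbol h$ reads
$$(1+\eta)\{N(\boldsymbol\gamma+\boldsymbol h)-N(\boldsymbol\gamma)\}+\mathrm E\{w(\boldsymbol X)|\boldsymbol X^T\boldsymbol h|\}\ge\eta\,w(\boldsymbol x)|\boldsymbol x^T\boldsymbol h|.$$
By (15), some $\boldsymbol x^*\in\mathcal G\cap\mathcal X$ has $w(\boldsymbol x^*)\ge\{1-o(1)\}W$. The same symmetry argument gives (13) for the seminorm $(1+\eta)N$, with $M=\lfloor qp/4\rfloor$ and $D=\eta t\,w(\boldsymbol x^*)$. This contradicts Lemma 5. □

### Proof of Theorem 3

Let $S$ be a set of size $s$ that contains the support of $\boldsymbol\beta_0$. Write $\boldsymbol\theta=\boldsymbol\theta_0+(a,\boldsymbol h)$, and let $\rho^0$ be the loss without its penalty. For both losses and every $z$,
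$$|\rho^0(z;\boldsymbol\theta)-\rho^0(z;\boldsymbol\theta_0)|\le|a|+\tau\|\boldsymbol h\|_1+2R\|\boldsymbol h\|_2. \tag{16}$$
This holds because $\|\bar{\boldsymbol x}\|_\infty\le\tau$, $w_*(\boldsymbol x)\|\boldsymbol d(\boldsymbol x)\|_2\le R$ and $\|\boldsymbol u\|_2\le R$.

*Step 1: regular points.* For (3), call a clean point *regular* if $\|\boldsymbol d(\boldsymbol X)\|_2\le R$, and put $\boldsymbol V=\boldsymbol X$ and $g_j=0$. For (4), call it regular if $\|\boldsymbol d(\boldsymbol X)_S\|_2\le R$, and put $\boldsymbol V=(\boldsymbol X_S,\bar{\boldsymbol X}_{S^c})$ and $g_j=|d_j(\boldsymbol X)|$. We claim that a regular point satisfies
$$\rho^0(Z;\boldsymbol\theta)-\rho^0(Z;\boldsymbol\theta_0)\ge|a+\boldsymbol V^T\boldsymbol h|-2|\xi|-c-\sum_{j\in S}g_j|h_j|. \tag{17}$$
For (3), this follows from $w_*(\boldsymbol X)=1$ and $|u|-c\le\varrho(u)\le|u|$.

For (4), the argument of $\varrho$ at $\boldsymbol\theta_0$ is $\xi+(\boldsymbol d-2\boldsymbol u)^T\boldsymbol\beta_0$, and $|d_j-2u_j|\le g_j$. Hence
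$$\rho^0(Z;\boldsymbol\theta_0)\le|\xi|+\sum_{j\in S}g_j|\beta_{0,j}|.$$
By regularity, $\mathcal U(\boldsymbol X)$ contains every $\boldsymbol u$ supported on $S$ with $u_j\in\{0,d_j\}$. For such $\boldsymbol u$, the argument of $\varrho$ at $\boldsymbol\theta$ is $\xi-a-\boldsymbol V^T\boldsymbol h+\sum_{j\in S}\pm d_j\beta_j$, and the signs can be chosen freely. Hence
$$\rho^0(Z;\boldsymbol\theta)\ge|\xi-a-\boldsymbol V^T\boldsymbol h|+\sum_{j\in S}g_j|\beta_j|-c.$$
Subtracting proves (17).

*Step 2: irregular points are rare.* In the bounded case there are none. In the Gaussian case, direct integration gives $\mathrm E|d_1|^l\le l!\,e^{-\tau^2/2}\tau^{-l-1}$.

For (3), $\|\boldsymbol d\|_2^2$ has mean at most $2s/\tau^3$ and variance at most $24s/\tau^5$. A point is therefore irregular with probability $O(s^{-1}\tau^{-5})$. For (4), Markov's inequality bounds this probability by $2s^{-1/2}\tau^{-3}$. Both bounds are $o\{\epsilon(\tau)\}$, so there are $o_{\rm P}\{n\epsilon(\tau)\}$ irregular points.

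For (4), we also have
$$\mathrm E\sum_{j\in S}\Big(\frac1n\sum_{i=1}^ng_{ij}\Big)^2\le s(\mathrm E|d_1|)^2+\frac sn\,\mathrm Ed_1^2=o(1).$$
So the sample average of the last term in (17) is $o_{\rm P}(1)\|\boldsymbol h\|_2$.

*Step 3: the leading term.* Let $I_i$ indicate that $Z_i$ is regular. The coordinates of $I_i\boldsymbol V_i$ are sub-Gaussian. Symmetrization, the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) and the sub-Gaussian maximal inequality give
$$\mathrm E\sup_{|a|+\|\boldsymbol h\|_1\le1}\Big|\frac1n\sum_{i=1}^nI_i|a+\boldsymbol V_i^T\boldsymbol h|-\mathrm E\big(I_1|a+\boldsymbol V_1^T\boldsymbol h|\big)\Big|\le C\sqrt{\frac{\log p}n}=o(\lambda).$$
By the Cauchy–Schwarz inequality, removing $I_1$ changes the inner expectation by $o(1)\|(a,\boldsymbol h)\|_2$.

We bound $\mathrm E|a+\boldsymbol V^T\boldsymbol h|$ from below in two ways. The coordinates of $\boldsymbol V$ are independent and symmetric, with variances at least $1/2$ for large $n$ and bounded fourth moments. Hölder's inequality gives
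$$\mathrm E|a+\boldsymbol V^T\boldsymbol h|\ge c_1\|(a,\boldsymbol h)\|_2, \tag{18}$$
where $c_1>0$ depends only on the law of $X_1$.

By symmetry and independence, the same expectation is at least $\mathrm E|\boldsymbol X_S^T\boldsymbol h_S|$. This is a norm of $\boldsymbol h_S$ that is invariant under signed permutations. Averaging over permutations and applying the central limit theorem gives
$$\mathrm E|a+\boldsymbol V^T\boldsymbol h|\ge\frac{\|\boldsymbol h_S\|_1}s\,\mathrm E\Big|\sum_{j\in S}X_j\Big|=\{2-o(1)\}\lambda\|\boldsymbol h_S\|_1. \tag{19}$$

*Step 4: conclusion.* Let $\mathcal F$ be the criterion divided by $n$, with $k\le(1-\delta)n\epsilon(\tau)$ added points. Apply (16) to the added and irregular points. Since $\tau\epsilon(\tau)=\lambda$ and $R\epsilon(\tau)\to0$, they lower $\mathcal F(\boldsymbol\theta)-\mathcal F(\boldsymbol\theta_0)$ by at most
$$\{1-\delta+o_{\rm P}(1)\}\lambda\|\boldsymbol h\|_1+o_{\rm P}(1)\|(a,\boldsymbol h)\|_2.$$
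The penalty contributes at least $\lambda\|\boldsymbol h_{S^c}\|_1-(1+k/n)\lambda\|\boldsymbol h_S\|_1$. Apply (17) to the regular points. With probability tending to one, for all $(a,\boldsymbol h)$ and all added points,
$$\begin{aligned}\mathcal F(\boldsymbol\theta)-\mathcal F(\boldsymbol\theta_0)\ge{}&\mathrm E|a+\boldsymbol V^T\boldsymbol h|-(2-\delta/2)\lambda\|\boldsymbol h_S\|_1\\&-\frac{c_1\delta}{16}\|(a,\boldsymbol h)\|_2-\frac2n\sum_{i=1}^n|\xi_i|-c.\end{aligned}$$
Use (19) with weight $1-\delta/8$ and (18) with weight $\delta/8$. The right side is then at least
$$\frac{c_1\delta}{16}\|(a,\boldsymbol h)\|_2-\frac2n\sum_{i=1}^n|\xi_i|-c.$$
So $\mathcal F$ is coercive, and every minimizer obeys the stated bound. The events used depend only on the covariates and on $S$, and their probabilities do not depend on $S$. □

### Proof of Corollary 1

By Markov's inequality, $n^{-1}\sum_i|\xi_i|\le100\,\mathrm E|\xi|$ with probability at least $0.99$. Theorem 3 then shows that, for each $\delta$ and large $n$, each loss tolerates $\lfloor(1-\delta)n\epsilon(\tau)\rfloor$ outliers. By B2, $n\epsilon(\tau_{\rm lin})\to\infty$. Hence (3) matches Theorem 2, and the better of (3) and (4) matches Theorem 1. □

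### Proof of Theorem 4

Suppose that (5) tolerates $k\ge1$ outliers. Let $\boldsymbol v\in\{0,\pm1\}^p$ have at most $s$ nonzero entries, and take $\boldsymbol\theta_0=(0,(B+1)\boldsymbol v)$. Add $k$ copies of $(\boldsymbol x,y)$, with $y$ so negative that $y-\widetilde{\boldsymbol x}^T\boldsymbol\theta<-c$ whenever $\|\boldsymbol\theta-\boldsymbol\theta_0\|_2\le B+1$.

Move a minimizer within distance $B$ of $\boldsymbol\theta_0$ slightly in the direction $(0,-\boldsymbol v)$. No $|\beta_j|$ increases, so the penalty does not increase. The loss of the outliers falls at rate $kw(\boldsymbol x)\boldsymbol x^T\boldsymbol v$, and $\varrho$ is 1-Lipschitz. Hence, on the event of Definition 1,
$$k\,w(\boldsymbol x)\,\boldsymbol x^T\boldsymbol v\le\sum_{i=1}^nw(\boldsymbol X_i)|\boldsymbol X_i^T\boldsymbol v|. \tag{20}$$
Lowering the intercept instead gives $kw(\boldsymbol x)\le\sum_iw(\boldsymbol X_i)$. By (6), for all $\boldsymbol x$ and all such $\boldsymbol v$,
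$$k\,w(\boldsymbol x)\,\boldsymbol x^T\boldsymbol v\le(n+1)\mathrm E\{w(\boldsymbol X)|\boldsymbol X^T\boldsymbol v|\},\qquad k\,w(\boldsymbol x)\le(n+1)\mathrm Ew(\boldsymbol X). \tag{21}$$

The function $w$ is not identically zero, since otherwise the intercept would be undetermined. Both inequalities in (21) survive averaging of $w$ over signed permutations, and rescaling. So in (21) we may take $w$ invariant with $\sup w=1$. Then $W=\mathrm Ew(\boldsymbol X)\ge k/(n+1)$.

Suppose that $k/(n+1)\ge\eta\equiv2(1+\delta_0)\epsilon(\tau_{\rm lin})$ along a subsequence. Define $\delta,t,q,\mathcal G$ as in the proof of Theorem 2, so that (14) and (15) hold. Choose $\boldsymbol x^*\in\mathcal G$ with $w(\boldsymbol x^*)\ge\{1-o(1)\}W$. Let $\boldsymbol v$ carry the signs of $\boldsymbol x^*$ on $s$ coordinates where $|x_j^*|\ge t$. By (21) and Lemma 3(ii),
$$\eta\,t\,s\le\{1+o(1)\}\sqrt{2s/\pi}.$$
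This says $(1+\delta_0)(1-\delta)\le1+o(1)$, a contradiction.

For attainment, repeat Step 4 of the proof of Theorem 3. Now $\boldsymbol h_{S^c}=\boldsymbol 0$ and there is no penalty term. With $k\le(2-\delta)n\epsilon(\tau_{\rm lin})$, the same lower bound on $\mathcal F(\boldsymbol\theta)-\mathcal F(\boldsymbol\theta_0)$ follows. □

### Proof of Theorem 5

Let $k=\lceil Cn/\sqrt p\rceil=o(n)$, and suppose $k$ outliers are tolerated. Place them at $\boldsymbol x=\sqrt p\,\boldsymbol e_1$. The weight $\widehat w$ does not depend on the responses, so (20) holds with $w=\widehat w$ and $\boldsymbol v=\boldsymbol e_1$ on an event of probability at least $0.95$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over the columns. With probability tending to one, the empirical distribution function of every contaminated column is uniformly within $0.02$ of the standard normal one. Then $|\widehat m_j|\le0.1$ and $1/2\le\widehat s_j\le1$ for all $j$. It follows that
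$$\widehat w(\boldsymbol x)\sqrt p\ge\frac13,\qquad\widehat w(\boldsymbol X_i)\le\frac2{\sqrt p}+\mathrm I(\|\boldsymbol X_i\|_2<0.6\sqrt p).$$

By Chebyshev's inequality, the indicator has mean $O(1/p)$. By the Cauchy–Schwarz and Markov inequalities, $\sum_i\widehat w(\boldsymbol X_i)|X_{i1}|\le C'n/\sqrt p$ with probability at least $1/2-o(1)$, for an absolute constant $C'$. For large $n$ all these events intersect, and (20) gives $k\le3C'n/\sqrt p$. This is false if $C>3C'$. Hence $k^*\le k-1<Cn/\sqrt p$. □

## References

Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research, 52*, 35–53.

Chen, L. H. Y., Goldstein, L., & Shao, Q.-M. (2011). *Normal approximation by Stein's method*. Springer.

Chen, S., Koehler, F., Moitra, A., & Yau, M. (2020). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157.

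Chen, Y., Caramanis, C., & Mannor, S. (2013). Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.

Compton, S., & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Dalalyan, A. S., & Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288.

Donoho, D. L., & Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* (pp. 157–184). Wadsworth.

Fan, J., Wang, W., & Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Annals of Statistics, 49*, 1239–1266.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing, 35*, 964–984.

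Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli, 26*, 1139–1170.

Karmalkar, S., & Price, E. (2018). Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Lehmann, E. L., & Romano, J. P. (2005). *Testing statistical hypotheses* (3rd ed.). Springer.

Liu, C.-H., & Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Liu, L., Li, T., & Caramanis, C. (2019). High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237.

Liu, L., Shen, Y., Li, T., & Caramanis, C. (2018). High dimensional robust sparse regression. arXiv:1805.11643.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics, 45*, 866–896.

Maronna, R., Bustos, O., & Yohai, V. (1979). Bias- and efficiency-robustness of general M-estimators for regression with random carriers. In *Smoothing techniques for curve estimation* (pp. 91–116). Springer.

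Martin, R. D., Yohai, V. J., & Zamar, R. H. (1989). Min-max bias robust regression. *Annals of Statistics, 17*, 1608–1630.

Pensia, A., Jog, V., & Loh, P.-L. (2020). Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976.

Xu, H., Caramanis, C., & Mannor, S. (2010). Robust regression and Lasso. *IEEE Transactions on Information Theory, 56*, 3561–3574.

Zhang, C., Zhu, L., & Shen, Y. (2023). Robust estimation in regression and classification methods for large dimensional data. *Machine Learning, 112*, 3361–3411.
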